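\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\la{\leftarrow}
\def\ra{\rightarrow}
\def\Prop{\mathit{Prop}}
\def\Type{\mathit{Type}}
\def\Bool{\mathit{Bool}}
\def\Nat{\mathit{Nat}}
\def\red{\rhd^{*}}
\def\bd{\noindent\bf}
\def\sbd{\vspace{8pt}\noindent\bf}

\begin{document}
\begin{center}
{\Large\bf Higher Order Polymorphism is Conservative over System $F$ for
Pattern Matching with Open Solutions}\\[15pt]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

We prove that a pattern matching problem stated in Girard's system $F$ has a
solution in $F_{\omega}$, in the Calculus of Constructions or in the
inconsistent system $U$ if and only if it has one in system $F$ itself,
solutions being allowed to contain free variables. The same holds for every
functional pure type system containing $F$ in which no sort is a proposition
and a product is a proposition exactly when its codomain is. Neither of these
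last two conditions can be dropped.

\section*{Introduction}

A {\it matching problem} is an equation $a = b$ whose unknown occurs only in
$a$. Dowek \cite{Dowek} proved that matching is undecidable in system $F$ and
observed that his proof carries over to the other polymorphic calculi of
Barendregt's cube. In his definition a solution may have arbitrary free
variables. Later work, such as \cite{Springintveld} \cite{Loader}
\cite{Stirling} \cite{Dudenhefner}, also studies decidability in one calculus at
a time. We ask a different question: {\it if a problem is stated in system $F$,
can a stronger calculus solve it when system $F$ cannot?}

One may expect that it can. The calculus $F_{\omega}$ represents more numerical
functions than $F$ \cite{Girard}, and system $U$ has terms with no normal form.
Normalizing a solution does not bring it back into $F$, since a normal term may
instantiate a quantifier with any type of the stronger calculus. Nor can a
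solution simply be replaced by a finite table, since its arguments may be
polymorphic functions that contain bound variables of the problem.

We prove that, with Dowek's definition of a solution, these calculi solve no
new problem. The proof has two main steps. Each higher order quantifier is
replaced by a finite product of its instances. This process need not terminate,
and it gives a solution in system $F$ with infinite types. The infinite types
are then cut at a finite depth, and the typing is repaired by coercions whose
defects lie too deep to affect the result. We also give a problem that has no
solution in $F$ but has one when types can be computed from proofs.

Conservativity between typed $\lambda$-calculi has been studied for equations
without unknowns by Breazu-Tannen and Meyer \cite{BM}, and for inhabitation by
Geuvers \cite{Geuvers}. These are different questions. In particular
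inhabitation is trivial here, since free variables are allowed. The closest
result we know is that of Patrignani, Martin and Devriese \cite{PMD}: recursive
types distinguish no more programs of the simply typed $\lambda$-calculus with
recursion than this calculus does. It uses the approximate back-translation of
\cite{DPP}, and our section 2 is a polymorphic form of this idea. Cutting
infinite types at a finite depth comes from \cite{AC}, the shape of our
coercions is standard \cite{Henglein}, and indices that decrease along a
reduction go back to Hyland and Wadsworth (see \cite{Wadsworth}). The erasure of
section 3 adapts that of Berardi and Paulin-Mohring \cite{Paulin}. Replacing a
quantifier by a product of instances is the idea of monomorphization (see
\cite{LSB}); here it has to be done while the quantifiers of system $F$ are
kept.

\section{Pure Type Systems and Matching Problems}

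We use pure type systems as defined in \cite{Barendregt}, with the notations of
\cite{Dowek}: $t[x \la t']$ for substitution, $\rhd$ for one step of
$\beta$-reduction, $\red$ for $\beta$-reduction and $\equiv$ for
$\beta$-equivalence. A system is given by sorts, axioms $s:s'$ and rules
$(s_{1},s_{2},s_{3})$. Such a rule gives the sort $s_{3}$ to $\Pi v:K.B$ when
$K$ has sort $s_{1}$ and $B$ has sort $s_{2}$. The system is {\it functional} if
$s$ determines $s'$ in the axioms and $s_{1},s_{2}$ determine $s_{3}$ in the
rules.

System $F$ has the axiom $\Prop:\Type$ and the rules $(\Prop,\Prop,\Prop)$ and
$(\Type,\Prop,\Prop)$. A {\it proposition} is a term of type $\Prop$ and a
{\it proof} is a term whose type is a proposition. By {\it types of $F$} and
{\it terms of $F$} we mean the propositions and the proofs of system $F$.

{\sbd Definition:} Separated System

An {\it extension of $F$} is a functional pure type system that has the axiom
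and the rules of system $F$, the sorts $\Prop$ and $\Type$ being possibly equal.
It is {\it separated} if:
\begin{itemize}
\item[(S1)] it has no axiom of the form $s:\Prop$,
\item[(S2)] in each rule $(s_{1},s_{2},s_{3})$ we have $s_{2} = \Prop$ if and
only if $s_{3} = \Prop$.
\end{itemize}

The four polymorphic calculi of the cube ($F$, $\lambda P2$, $F_{\omega}$ and
the Calculus of Constructions) are separated. So are the systems $U^{-}$ and
$U$, and the Calculus of Constructions with a non cumulative hierarchy of
universes.

We use the following results of \cite{Barendregt}: reduction is confluent;
typing is preserved by reduction and by well-typed substitution; the typing
rules can be inverted up to $\equiv$; the type of a term is a sort or has a
sort; in a functional system the type of a term is unique up to $\equiv$.

A {\it weak head step} contracts the displayed redex in a term
$((\lambda v:K.M)~N~N_{1}~...~N_{p})$. A term not of this form is {\it weak head
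normal}. We use the standardization theorem \cite{Barendregt84} in the following
form. If $M$ reduces to a weak head normal term $N$, then the weak head
reduction of $M$ ends in a term of the same form as $N$, whose components (head
and arguments, or domain and body) reduce to those of $N$. No normalization
property of the extensions of $F$ is assumed.

{\sbd Definition:} Abbreviations

We write $\forall X.T$ for $\Pi X:\Prop.T$, $\Lambda X.t$ for
$\lambda X:\Prop.t$ and $\bot$ for $\forall X.X$. We omit the type of a bound
variable when it is clear. The type $\Bool = \forall P.P \ra P \ra P$ has the
elements $\mathit{true} = \Lambda P.\lambda y.\lambda y'.y$ and
$\mathit{false} = \Lambda P.\lambda y.\lambda y'.y'$. We let:
$$T_{1} \times ... \times T_{m} =
\forall P.(T_{1} \ra ... \ra T_{m} \ra P) \ra P$$
$$\langle t_{1},...,t_{m} \rangle = \Lambda P.\lambda g.(g~t_{1}~...~t_{m})
\qquad \pi_{i}(t) = (t~T_{i}~\lambda y_{1}...\lambda y_{m}.y_{i})$$
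so that $\pi_{i}(\langle t_{1},...,t_{m} \rangle) \red t_{i}$.

{\sbd Definition:} Matching Problem

A {\it matching problem of $F$} is a triple $(A,a,b)$ where $A$ is a closed type
of $F$, $a$ is a term of $F$ well-typed in the context $[x:A]$ and $b$ is a
closed normal term of $F$ of the same type as $a$. A {\it solution} in an
extension $S$ of $F$ is given by a context $\gamma$ and a term $u$ such that
$\gamma \vdash u:A$ in $S$ and $a[x \la u] \equiv b$. By confluence this
equation means $a[x \la u] \red b$.

{\sbd Remark:} This is the definition of \cite{Dowek}, with any closed type in
place of the type $\Nat$ of Church naturals. Tuples reduce several unknowns to
one and several equations to one. Equations with parameters are closed by
abstracting these parameters on both sides; the parameters are then distinct
from the variables of $\gamma$.

\section{The Elimination of Infinite Types}

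{\sbd Definition:} System $F^{\infty}$

The types of $F^{\infty}$ are the finite or infinite trees built from type
variables, $\ra$ and $\forall$ that have finitely many free variables. They are
taken up to renaming of bound variables. Terms are finite, apart from the types
written in them, and have the typing and reduction rules of system $F$. We leave
the declarations of type variables implicit. A solution of $(A,a,b)$ in
$F^{\infty}$ is a term $u$, of type $A$ in some context, such that
$a[x \la u] \red b$.

{\sbd Definition:} Equality up to Depth $n$

The relation $T =_{0} U$ always holds. The relation $T =_{n+1} U$ holds if $T$
and $U$ are the same variable, or $T = T_{1} \ra T_{2}$ and
$U = U_{1} \ra U_{2}$ with $T_{1} =_{n} U_{1}$ and $T_{2} =_{n} U_{2}$, or
$T = \forall X.T_{1}$ and $U = \forall X.U_{1}$ with $T_{1} =_{n} U_{1}$.

We write $T^{(n)}$ for the finite type obtained by replacing the subtrees of $T$
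at depth $n$ by $\bot$. We write $h(T)$ for the height of a finite type, a
variable having height $0$.

\vspace{8pt}
The following facts are immediate by induction on $n$. The relation $=_{n}$ is
an equivalence that contains $=_{n+1}$ and is compatible with $\ra$ and
$\forall$. If $T =_{n} T'$ and $U =_{n} U'$ then
$T[X \la U] =_{n} T'[X \la U']$. We have $T^{(n)} =_{n} T$. If $T =_{n} U$ and
$h(T) < n$ then $T = U$.

{\sbd Definition:} Cast

Let $\omega$ be a new variable of type $\bot$. For finite types $U$ and $V$, the
{\it $n$-casts from $U$ to $V$} are the terms of $F$ of type $U \ra V$ given by
the following clauses.
\begin{enumerate}
\item For every $n$, the identity $\lambda y:U.y$ is an $n$-cast from $U$ to
$U$.
\item Every term of type $U \ra V$ with no free term variable other than
$\omega$ is a $0$-cast.
\item If $c$ is an $n$-cast from $V_{1}$ to $U_{1}$, $d$ is an $n$-cast from
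$U_{2}$ to $V_{2}$ and $h(U_{1} \ra U_{2}) \geq n+1$, then
$\lambda f.\lambda y.(d~(f~(c~y)))$ is an $(n+1)$-cast from $U_{1} \ra U_{2}$ to
$V_{1} \ra V_{2}$.
\item If $c$ is an $n$-cast from $U$ to $V$ and $h(\forall X.U) \geq n+1$, then
$\lambda f.\Lambda X.(c~(f~X))$ is an $(n+1)$-cast from $\forall X.U$ to
$\forall X.V$.
\end{enumerate}

{\sbd Proposition 1:}
(a) An $(n+1)$-cast is an $n$-cast.
(b) Substituting a finite type for a variable in an $n$-cast gives an $n$-cast.
(c) If $h(U) < n$, every $n$-cast from $U$ is the identity.
(d) If $U$ and $V$ are finite and $U =_{n} V$, there is an $n$-cast from $U$ to
$V$.

{\bd Proof:} Parts (a) and (b) are proved by induction on the cast; for (b),
substitution does not decrease heights. In (c), clauses 2, 3 and 4 cannot apply.
We prove (d) by induction on $n$. If $U = V$ we take the identity, and if
$n = 0$ we take $\lambda y:U.(\omega~V)$. Otherwise $h(U) \geq n \geq 1$. So $U$
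and $V$ are both arrows or both quantified types, their components are related
by $=_{n-1}$, and clause 3 or 4 applies.

{\sbd Definition:} Approximation

The relation $t \approx_{n} t'$, between a term of $F^{\infty}$ and a term
written with finite types, is the least relation such that $y \approx_{n} y$ for
every variable $y$ and such that, if $t \approx_{n} t'$, $v \approx_{n} v'$,
$U =_{n} U'$ with $U'$ finite and $c$ is an $n$-cast, then:
$$\lambda y:U.t \approx_{n} \lambda y:U'.t' \qquad
(t~v) \approx_{n} (t'~v')$$
$$\Lambda X.t \approx_{n} \Lambda X.t' \qquad
(t~U) \approx_{n} (t'~U') \qquad t \approx_{n} (c~t')$$

By Proposition 1(a), $\approx_{n}$ contains $\approx_{n+1}$. Under the
hypotheses of the definition, and for $y \neq \omega$, an induction on the
derivation of $t \approx_{n} t'$ using Proposition 1(b) gives:
$$t[y \la v] \approx_{n} t'[y \la v'] \qquad
t[X \la U] \approx_{n} t'[X \la U'] \eqno(1)$$

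{\sbd Proposition 2:}
If $\Gamma \vdash t:T$ in $F^{\infty}$, then for every $n$ there is a term $t'$
such that $t \approx_{n} t'$ and $\Gamma^{(n)}[\omega:\bot] \vdash t':T^{(n)}$
in $F$, where $\Gamma^{(n)}$ is $\Gamma$ with every type cut at depth $n$.

{\bd Proof:} By induction on $t$. By Proposition 1(d) we may, by applying a
cast, change the type of an approximation to any finite type equal to it up to
depth $n$. So it is enough to find an approximation whose type is equal to $T$
up to depth $n$.

A variable approximates itself. For $\lambda y:U.r$ and $\Lambda X.r$, with $r$
of type $V$, we take $\lambda y:U^{(n)}.r'$ and $\Lambda X.r'$. They have the
types $U^{(n)} \ra V^{(n)}$ and $\forall X.V^{(n)}$, since cutting adds no free
variable to the context. For $(r~v)$ with $r$ of type $U \ra V$, we cast $r'$ to
$U^{(n)} \ra V^{(n)}$ and apply it to $v'$. For $(r~U)$ with $r$ of type
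$\forall X.V$, we cast $r'$ to $\forall X.V^{(n)}$ and apply it to $U^{(n)}$.
The result has type $V^{(n)}[X \la U^{(n)}] =_{n} V[X \la U]$.

{\sbd Proposition 3:}
If $t \approx_{n+1} t'$, the term $t'$ is well-typed in $F$ and $t \rhd t_{1}$,
then $t'$ reduces to a term $t'_{1}$ such that $t_{1} \approx_{n} t'_{1}$.

{\bd Proof:} By induction on the derivation of $t \approx_{n+1} t'$. The
induction hypothesis applies directly unless the last rule is one of the two
application rules and $t$ is itself the contracted redex.

Suppose that $t = (f~v)$ with $f = \lambda y:U.r$. We prove by induction on the
derivation of $f \approx_{n+1} f'$ that, whenever $v \approx_{n} v'$ and
$(f'~v')$ is well-typed, $(f'~v')$ reduces to a term $w$ such that
$r[y \la v] \approx_{n} w$. If the last rule is the abstraction rule, we use
(1). Otherwise $f' = (e~f'')$, where $f \approx_{n+1} f''$ and $e$ is an
$(n+1)$-cast to an arrow type. If $e$ is the identity, the induction hypothesis
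applies to $(f''~v')$. If not, $e$ is given by clause 3 and:
$$(f'~v') \red (d~(f''~(c~v')))$$
where $c$ and $d$ are $n$-casts. Since $v \approx_{n} (c~v')$, the induction
hypothesis reduces $(f''~(c~v'))$ to a term $w$ such that
$r[y \la v] \approx_{n} w$, and then $r[y \la v] \approx_{n} (d~w)$.

Suppose that $t = (f~U)$ with $f = \Lambda X.r$ and that $t' = (f'~U')$. We
argue in the same way. A cast $e$ other than the identity is now given by clause
4, and:
$$(e~f''~U') \red (c[X \la U']~(f''~U'))$$
The induction hypothesis applies to $(f''~U')$, and $c[X \la U']$ is an $n$-cast
by Proposition 1(b).

{\sbd Proposition 4:}
Let $t$ be a term of $F$ well-typed in $\Delta$. Suppose that the types written
in $t$ and the types of its subterms have height less than $n$. If
$t \approx_{n} t'$ and $t'$ is well-typed in a context containing $\Delta$, then
$t' \red t$.

{\bd Proof:} By induction on the derivation of $t \approx_{n} t'$. If $U$ is
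written in $t$ and $U =_{n} U'$ then $U = U'$, which settles all the rules but
the last. If $t' = (c~t'')$ with $t \approx_{n} t''$, then $t'' \red t$ by
induction hypothesis. So $t''$ has the type of $t$, and $c$ is the identity by
Proposition 1(c).

{\sbd Theorem 1:} A matching problem of $F$ that has a solution in $F^{\infty}$
has a solution in $F$.

{\bd Proof:} Suppose that $a[x \la u]$ reduces to $b$ in $k$ steps. Let $m$ be
greater than the heights of $A$, of the types written in $b$ and of the types of
the subterms of $b$. Proposition 2 gives a term $u'$ of $F$, of type
$A^{(m+k)} = A$, such that $u \approx_{m+k} u'$. By (1):
$$a[x \la u] \approx_{m+k} a[x \la u']$$
By $k$ applications of Proposition 3, $a[x \la u']$ reduces to a term $b'$ such
that $b \approx_{m} b'$. By Proposition 4, $b' \red b$.

{\sbd Remark:} System $F^{\infty}$ has recursive types and fixed points. Given
$T$, let $W$ be the tree such that $W = W \ra (T \ra T) \ra T$, let
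$\delta = \lambda w:W.\lambda f.(f~(w~w~f))$ and let
$\Theta_{T} = (\delta~\delta)$. Then $(\Theta_{T}~f) \red (f~(\Theta_{T}~f))$.
So Theorem 1 does not extend to equations with the unknown on both sides. The
equation $x = \Lambda P.\lambda p.\lambda f.(f~(x~P~p~f))$ at type $\Nat$ has a
solution in $F^{\infty}$. It has no solution $u$ in $F$, since the normal form
$v$ of $(u~P~p~f)$ would be equal to $(f~v)$.

\section{Untyped Constructors}

In this section and the next, $S$ is a separated extension of $F$. We first map
the proofs of $S$ into a calculus where a quantifier may be instantiated by
anything. This will spare us from checking the kinds of the instances used in
section 4.

{\sbd Definition:} System $F^{u}$

We use {\it proof variables} $y$ and {\it constructor variables} $z$, the latter
including the type variables of $F$. Constructors and terms are given by:
$$C~::=~z~|~s~|~(C~C)~|~\lambda z.C~|~C \ra C~|~\Pi z:C.C$$
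$$t~::=~y~|~\lambda y:C.t~|~(t~t)~|~\lambda z:C.t~|~(t~C)$$
where $s$ is a sort. Constructors are untyped and are reduced by
$\beta$-reduction, for which confluence and standardization hold. A context
assigns constructors to proof variables. The typing rules are:
$$\frac{y:B \in \Gamma}{\Gamma \vdash y:B} \qquad
\frac{\Gamma[y:B] \vdash t:B'}{\Gamma \vdash \lambda y:B.t:B \ra B'} \qquad
\frac{\Gamma \vdash t:B \ra B' \quad \Gamma \vdash t':B}
{\Gamma \vdash (t~t'):B'}$$
$$\frac{\Gamma \vdash t:B \quad z~\mbox{not free in}~\Gamma}
{\Gamma \vdash \lambda z:K.t:\Pi z:K.B} \qquad
\frac{\Gamma \vdash t:\Pi z:K.B}{\Gamma \vdash (t~C):B[z \la C]}$$
$$\frac{\Gamma \vdash t:B \quad B \equiv B'}{\Gamma \vdash t:B'}$$

Typing is preserved by the substitution of arbitrary constructors for
constructor variables, and of terms of the right type for proof variables. By
confluence, the type of a term is unique up to $\equiv$.

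{\sbd Definition:} Blocked and Inert Constructors

A constructor is {\it blocked} if all its reducts are applications. It is
{\it inert} if it reduces neither to an abstraction nor to $\Prop$. An
{\it inert substitution} is a simultaneous substitution of inert constructors
for finitely many constructor variables.

\vspace{8pt}
Variables, types of $F$ and blocked constructors are inert. A constructor that
is not blocked reduces to a variable, a sort, an abstraction, an arrow or a
product. By confluence these six cases are exclusive and invariant under
$\equiv$. Inertness is also invariant under $\equiv$.

{\sbd Proposition 5:}
Let $\theta$ be an inert substitution.
(a) If $C$ is blocked then so is $C\theta$.
(b) $C\theta \equiv \Prop$ if and only if $C \equiv \Prop$.
(c) $C\theta$ is inert if and only if $C$ is.

{\bd Proof:} (a) If the weak head reduction of $C$ is infinite then so is that
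of $C\theta$, which is blocked by standardization. Otherwise $C$ reduces to
$(H~C_{1}~...~C_{p})$, where $p \geq 1$ and $H$ is neither an abstraction nor an
application. Since $\theta$ is inert, $H\theta$ does not reduce to an
abstraction. So $(H\theta~C_{1}\theta~...~C_{p}\theta)$ is blocked, and so is
$C\theta$.

(b) and (c) If $C$ is blocked or reduces to a variable, then $C$ and $C\theta$
are both inert, so neither is equivalent to $\Prop$. In the other cases they
reduce to the same sort, or both to abstractions, to arrows or to products.

{\sbd Proposition 6:}
The well-typed terms of $S$ have the following properties.
(a) Sorts, products, their domains and codomains, and the domains of
abstractions are not proofs.
(b) An abstraction is a proof if and only if its body is. An application $(M~N)$
is a proof if and only if $M$ is.
(c) Reduction and well-typed substitution map proofs to proofs and non-proofs to
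non-proofs.

{\bd Proof:} Let $M$ be a proof, $P$ a proposition that is a type of $M$, and
$B$ any type of $M$. Then $B$ and $P$ have a common reduct, which has type
$\Prop$. So $B$ is not a sort, by (S1), and its sort is $\Prop$, by uniqueness
of types. Hence a term whose type is a sort is not a proof, and a term whose
type has sort $s$ is a proof exactly when $s = \Prop$. This gives (a) and (c).
In (b), the abstraction or the term $M$ has a product type formed by a rule
$(s_{1},s_{2},s_{3})$. The type of the body or of $(M~N)$ has sort $s_{2}$, and
we apply (S2).

{\sbd Definition:} Erasure

In a well-typed term of $S$, we write $y$ for the variables whose type is a
proposition and $z$ for the others. Below, $p$ is a proof and $B$, $C$, $K$ are
non-proofs. The erasure of a non-proof is the constructor defined by:
$$\begin{array}{ll}
|z| = z & |s| = s\\[2pt]
|\Pi z:K.B| = \Pi z:|K|.|B| \qquad & |\Pi y:K.B| = |K| \ra |B|\\[2pt]
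|\lambda z:K.C| = \lambda z.|C| &
|\lambda y:K.C| = \lambda z.|C| \quad \mbox{($z$ new)}\\[2pt]
|(C~B)| = (|C|~|B|) & |(C~p)| = (|C|~\Prop)
\end{array}$$
In the last clause $\Prop$ is only a dummy argument. The erasure $|p|$ of a
proof is obtained by erasing its maximal non-proof subterms. By Proposition 6
these clauses cover all the cases and $|p|$ is a term of $F^{u}$. The context
$|\Gamma|$ keeps the proof variables of $\Gamma$ and erases their types. The
types and the terms of $F$ are their own erasures.

{\sbd Proposition 7:}
(a) Equivalent non-proofs, well-typed in the same context, have equivalent
erasures.
(b) If $\Gamma \vdash p:B$ in $S$ and $p$ is a proof, then
$|\Gamma| \vdash |p|:|B|$ in $F^{u}$.
(c) If $((\lambda z:K.p)~C)$ is a well-typed proof and $|K| \equiv \Prop$, then
$|C|$ is inert.

{\bd Proof:} By Proposition 6(c) and induction on terms, well-typed
substitutions satisfy the following identities, where $M$ is any term, $C$ a
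non-proof and $p$, $q$ proofs:
$$|M[z \la C]| = |M|[z \la |C|] \qquad |C[y \la p]| = |C|$$
$$|q[y \la p]| = |q|[y \la |p|]$$
So a reduction step in a non-proof gives zero or one step in its erasure, and
(a) follows by confluence. Part (b) follows by induction on $p$, using the
inversion of the typing rules, these identities and (a).

A weak head step in a non-proof gives exactly one weak head step in its erasure,
and the erasure of a weak head normal non-proof is weak head normal. Moreover an
erasure is an abstraction, or is $\Prop$, only if the erased term is. So, by
standardization, if the erasure of a non-proof reduces to an abstraction or to
$\Prop$, then so does this non-proof. In (c) we thus have $K \equiv \Prop$, and
$C$ is a proposition. An abstraction is not a proposition, and neither is
$\Prop$, by (S1). Hence $C$ reduces to neither, and $|C|$ is inert.

\section{The Conservativity of Separated Systems}

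We now replace a quantifier $\Pi z:K$, where $K \not\equiv \Prop$, by a finite
product of instances. The instances cannot be fixed constructors, since they
contain type variables that are substituted during the reduction. We index the
product by a part of these constructors that such substitutions do not change.

{\sbd Definition:} Skeleton

An occurrence of a subterm in a constructor $C$ is {\it detachable} if this
subterm is inert and none of its free variables is bound above it in $C$. Let
$C_{1}, ..., C_{k}$ be the maximal detachable occurrences, from left to right.
They are the {\it parameters} of $C$. The {\it skeleton} of $C$ is the
constructor $D$ obtained by replacing them by distinct new variables
$Z_{1}, ..., Z_{k}$. Skeletons are taken up to renaming.

\vspace{8pt}
We have $C = D[\vec{Z} \la \vec{C}]$. Every free occurrence of a variable is
detachable, so $D$ has no free variable other than $Z_{1}, ..., Z_{k}$. For
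instance the skeleton of $\lambda z.((X \ra X) \ra z)$ is
$\lambda z.(Z_{1} \ra z)$.

{\sbd Proposition 8:}
If $\theta$ is inert, then $C\theta$ has the same skeleton as $C$ and its
parameters are $C_{1}\theta, ..., C_{k}\theta$.

{\bd Proof:} Substitution captures no variable. So, by Proposition 5(c), an
occurrence is detachable in $C$ if and only if the occurrence at the same
position is detachable in $C\theta$. The other positions of $C\theta$ are below
positions of free variables of $C$, which are detachable.

\vspace{8pt}
We fix a finite list of skeletons $D_{1}, ..., D_{m}$. We write $\vec{Z}_{i}$
for the free variables of $D_{i}$, and choose them new at each use.

{\sbd Definition:} Unfolding of a Constructor

The type $C^{\circ}$ of $F^{\infty}$ is defined according to the result of the
weak head reduction of $C$:
$$\begin{array}{l|l}
\mbox{result} & C^{\circ}\\ \hline
z & z\\[2pt]
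B \ra B' & B^{\circ} \ra B'^{\circ}\\[2pt]
\Pi z:K.B,~K \equiv \Prop & \forall z.B^{\circ}\\[2pt]
\Pi z:K.B,~K \not\equiv \Prop &
E_{1} \times ... \times E_{m},~\mbox{where}~
E_{i} = \forall \vec{Z}_{i}.(B[z \la D_{i}])^{\circ}\\[2pt]
\mbox{any other, or none} & \bot
\end{array}$$
Every constructor variable is read here as a type variable. Each recursive call
is placed below an arrow or a quantifier, so these clauses define a possibly
infinite tree, one level after the other. Its free variables are among those of
$C$. For a type $T$ of $F$ we have $T^{\circ} = T$. If $\theta$ is a
substitution, $\theta^{\circ}$ maps $z$ to $(z\theta)^{\circ}$.

{\sbd Proposition 9:}
(a) If $C \equiv C'$ then $C^{\circ} = C'^{\circ}$.
(b) If $\theta$ is inert then $(C\theta)^{\circ} = C^{\circ}\theta^{\circ}$.

{\bd Proof:} In each part we prove by induction on $n$, for all constructors at
once, that the two trees are related by $=_{n}$.

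(a) By confluence the same clause applies to $C$ and $C'$, with the same
variable or with equivalent components. The recursive calls are thus made on
equivalent constructors, at depth at least one.

(b) If $C$ reduces to a variable $z$, both sides are $(z\theta)^{\circ}$ by (a).
If $C$ is blocked, or reduces to a sort or an abstraction, both sides are
$\bot$, using Proposition 5(a). In the other cases we may suppose by (a) that
$C$ is an arrow or a product. By Proposition 5(b) the same clause applies to $C$
and $C\theta$. We choose $z$ and $\vec{Z}_{i}$ away from $\theta$, so that
$(B\theta)[z \la D_{i}] = (B[z \la D_{i}])\theta$, and we apply the induction
hypothesis to the recursive calls.

{\sbd Definition:} Unfolding of a Term

Let $\varepsilon$ be a new variable of type $\bot$. For a well-typed term $t$ of
$F^{u}$ we define $t^{\circ}$ by induction on the size of $t$, the constructors
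in $t$ not being counted:
$$y^{\circ} = y \qquad
(\lambda y:B.t)^{\circ} = \lambda y:B^{\circ}.t^{\circ} \qquad
(t~t')^{\circ} = (t^{\circ}~t'^{\circ})$$
$$(\lambda z:K.t)^{\circ} = \begin{cases}
\Lambda z.t^{\circ} & \mbox{if $K \equiv \Prop$,}\\
\langle \Lambda \vec{Z}_{1}.(t[z \la D_{1}])^{\circ}, ...,
\Lambda \vec{Z}_{m}.(t[z \la D_{m}])^{\circ} \rangle & \mbox{otherwise,}
\end{cases}$$
and, when $t$ has type $\Pi z:K.B$:
$$(t~C)^{\circ} = \begin{cases}
(t^{\circ}~C^{\circ}) & \mbox{if $K \equiv \Prop$ and $C$ is inert,}\\
(\pi_{i}(t^{\circ})~C_{1}^{\circ}~...~C_{k}^{\circ}) &
\mbox{if $K \not\equiv \Prop$ and $C$ has skeleton $D_{i}$,}\\
(\varepsilon~(B[z \la C])^{\circ}) & \mbox{otherwise,}
\end{cases}$$
where $C_{1}, ..., C_{k}$ are the parameters of $C$. By Proposition 9(a), the
result depends only on the equivalence classes of the types involved. For a term
$t$ of $F$ we have $t^{\circ} = t$.

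{\sbd Proposition 10:}
Let $\Gamma \vdash t:B$ in $F^{u}$.
(a) $\Gamma^{\circ}[\varepsilon:\bot] \vdash t^{\circ}:B^{\circ}$ in
$F^{\infty}$.
(b) If $\theta$ is inert then $(t\theta)^{\circ} = t^{\circ}\theta^{\circ}$.
(c) If $t'$ has the type of $y$ then
$(t[y \la t'])^{\circ} = t^{\circ}[y \la t'^{\circ}]$.

{\bd Proof:} Each part is proved by the induction that defines $t^{\circ}$.

(a) Conversions are absorbed by Proposition 9(a). Only three clauses need an
argument. Consider $\lambda z:K.r$, with $K \not\equiv \Prop$ and
$\Gamma \vdash r:B'$. Since $z$ is not free in $\Gamma$, we have
$\Gamma \vdash r[z \la D_{i}]:B'[z \la D_{i}]$, and the induction hypothesis
gives the required type to the $i^{th}$ component of the tuple. Now consider
$(r~C)$, with $r$ of type $\Pi z:K.B'$. In the first clause the unfolding has
type $B'^{\circ}[z \la C^{\circ}]$ and $C$ is inert. In the second it has type
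$$(B'[z \la D_{i}])^{\circ}[Z_{1} \la C_{1}^{\circ}, ...,
Z_{k} \la C_{k}^{\circ}]$$
and the parameters are inert. In both cases this type is
$(B'[z \la C])^{\circ}$ by Proposition 9(b).

(b) By Propositions 5 and 8, the same clause applies to $t$ and $t\theta$, with
the same index $i$ and with parameters $C_{j}\theta$ in place of $C_{j}$. We use
Proposition 9(b) for the types written in this clause and the induction
hypothesis for the terms. For the tuple we also use
$(r\theta)[z \la D_{i}] = (r[z \la D_{i}])\theta$.

(c) This substitution changes neither the constructors of $t$ nor the types of
its subterms, so the same clauses apply. For the tuple, $z$ is not free in $t'$,
so the substitutions $[y \la t']$ and $[z \la D_{i}]$ commute.

{\sbd Proposition 11:}
Let $p$ be a proof of $S$ that reduces to $p'$ by a weak head step. If the
argument of the redex is a non-proof $C$, suppose that the skeleton of $|C|$ is
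in the list. Then $|p|^{\circ} \red |p'|^{\circ}$.

{\bd Proof:} Suppose first that $p$ is the redex. By Proposition 6(b) the body
of the abstraction is a proof; let $t$ be its erasure. If the argument is a
proof, we use Proposition 10(c). Otherwise $|p| = ((\lambda z:K.t)~|C|)$ for
some constructor $K$, and $|p'| = t[z \la |C|]$.

If $K \equiv \Prop$ then $|C|$ is inert by Proposition 7(c). By Proposition
10(b):
$$|p|^{\circ} = ((\Lambda z.t^{\circ})~|C|^{\circ}) \rhd
t^{\circ}[z \la |C|^{\circ}] = |p'|^{\circ}$$
If $K \not\equiv \Prop$, let $D_{i}$ be the skeleton of $|C|$ and $\theta$ the
inert substitution of its parameters for $\vec{Z}_{i}$. We reduce the projection
and then the type applications. By Proposition 10(b) again:
$$|p|^{\circ} \red (t[z \la D_{i}])^{\circ}\theta^{\circ}
= (t[z \la D_{i}\theta])^{\circ} = |p'|^{\circ}$$

In general the redex is applied to further arguments. The redex and its
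contractum have the same type, so these applications are unfolded by the same
clauses in $|p|$ and $|p'|$. Each clause either puts the unfolding of the
function in a fixed context or discards it. In both cases $\red$ is preserved.

{\sbd Proposition 12:}
Let $p$ be a proof of $S$ well-typed in $\Gamma$. Suppose that $p \red b$, where
$b$ is a normal term of $F$, well-typed in a context of $F$ contained in
$\Gamma$. Then there is a finite set of skeletons such that, for every list
containing them, $|p|^{\circ} \red b$.

{\bd Proof:} By induction on $b$. The weak head reduction of $p$ ends, after
finitely many steps, in a term $p_{0}$. We put in our set the skeletons that
Proposition 11 requires for these steps. They do not depend on the list, and for
every list containing them $|p|^{\circ} \red |p_{0}|^{\circ}$. We add the
finitely many sets given by the uses of the induction hypothesis below.

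If $b = \lambda y:T.b_{1}$, then $p_{0} = \lambda y:B.p_{1}$ with $B \red T$ and
$p_{1} \red b_{1}$. By Propositions 7(a) and 9(a), $|B|^{\circ} = T$. The term
$p_{1}$ is well-typed in $\Gamma[y:T]$ and we apply the induction hypothesis to
it.

If $b = \Lambda X.b_{1}$, then $p_{0} = \lambda X:K.p_{1}$ with $K \red \Prop$
and $p_{1} \red b_{1}$. So $|p_{0}|^{\circ} = \Lambda X.|p_{1}|^{\circ}$, and we
apply the induction hypothesis in $\Gamma[X:\Prop]$.

If $b = (y~b_{1}~...~b_{l})$, then $p_{0} = (y~M_{1}~...~M_{l})$ with
$M_{j} \red b_{j}$. When $b_{j}$ is a term of $F$, the induction hypothesis gives
$|M_{j}|^{\circ} \red b_{j}$. When $b_{j}$ is a type of $F$, we have
$|M_{j}| \equiv b_{j}$, so $|M_{j}|$ is inert and $|M_{j}|^{\circ} = b_{j}$.
Moreover the type of $(y~M_{1}~...~M_{j-1})$ is then equivalent to that of
$(y~b_{1}~...~b_{j-1})$, which has the form $\Pi X:\Prop.T$. So the application
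to $|M_{j}|$ is unfolded by the first clause. Hence:
$$|p_{0}|^{\circ} = (y~|M_{1}|^{\circ}~...~|M_{l}|^{\circ}) \red b$$

{\sbd Theorem 2:} Let $S$ be a separated extension of $F$. A matching problem of
$F$ has a solution in $S$ if and only if it has a solution in $F$, the context
of a solution being arbitrary in both cases.

{\bd Proof:} A solution in $F$ is a solution in $S$. Conversely let $u$ be a
solution of $(A,a,b)$ in $S$. We apply Proposition 12 to $a[x \la u]$ and take a
list containing the skeletons it provides. By Propositions 7(b) and 10(a),
$|u|^{\circ}$ is a term of $F^{\infty}$ of type $|A|^{\circ} = A$. Since
$|a|^{\circ} = a$, Proposition 10(c) gives:
$$a[x \la |u|^{\circ}] = |a[x \la u]|^{\circ} \red b$$
So the problem has a solution in $F^{\infty}$, and by Theorem 1 it has one in
$F$.

{\sbd Corollary:} Let $A$ and $B$ be closed types of $F$ and let $t$ and $t'$ be
closed terms of $F$ of type $A$. Each of the following statements, in which $f$
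and $g$ may have free variables, holds in a separated extension of $F$ if and
only if it holds in $F$.
\begin{itemize}
\item $A$ is a retract of $B$: there are $f:A \ra B$ and $g:B \ra A$ such that
$\lambda y:A.(g~(f~y)) \equiv \lambda y:A.y$.
\item $t$ and $t'$ can be distinguished: there is $f:A \ra \Bool$ such that
$(f~t) \equiv \mathit{true}$ and $(f~t') \equiv \mathit{false}$.
\end{itemize}

{\bd Proof:} Each statement says that a matching problem of $F$ has a solution.

{\sbd Remark:} Call $u$ a solution {\it modulo $\eta$} if $a[x \la u]$
$\beta$-reduces to some normal term $b'$ of $F$ that is $\beta\eta$-equivalent
to $b$. Theorem 2, applied to $(A,a,b')$, holds for these solutions too.

{\sbd Remark:} Free variables cannot be forbidden in Theorem 2. By Girard's
paradox \cite{Girard}, system $U$ has a closed term of type $\bot$. So a problem
$(\bot,b,b)$ has a closed solution in $U$ and no closed solution in $F$.

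\section{The Failure of Conservativity when Proofs Compute Types}

Let $S_{1}$ be the extension of $F$ obtained by identifying $\Type$ with
$\Prop$, usually called $\lambda *$. It satisfies (S2) but not (S1). Let $S_{2}$
be system $F$ with the additional rule $(\Prop,\Type,\Prop)$. It satisfies (S1)
but not (S2).

{\sbd Theorem 3:} There is a matching problem of $F$ that has a solution in
$S_{1}$ and in $S_{2}$, but none in $F$.

{\bd Proof:} The unknown $x$ has type
$\forall R.\Bool \ra (\forall X.R) \ra R$. With the parameters $R:\Prop$, $r:R$,
$d:\Bool$ and $g:\forall X.R$, the equations are:
$$(x~R~d~\Lambda X.r) = r$$
$$(x~R~\mathit{true}~g) = (g~\bot) \qquad
(x~R~\mathit{false}~g) = (g~\Bool)$$
In $S_{1}$ a solution is:
$$\Lambda R.\lambda d.\lambda g.(g~(d~\Prop~\bot~\Bool))$$
In $S_{2}$ the type $\Bool \ra \Prop$ is a proposition, and a solution is:
$$\Lambda R.\lambda d.\lambda g.
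(g~(d~(\Bool \ra \Prop)~(\lambda y.\bot)~(\lambda y.\Bool)~\mathit{true}))$$

Suppose that $u$ is a solution in $F$, in a context $\gamma$, and let $v$ be the
normal form of $(u~R~d~g)$. It has type $R$, so it is a variable applied to
arguments, and this variable is $d$, $g$ or a variable of $\gamma$. If it is not
$g$, it is still the head of the normal form of $v[g \la \Lambda X.r]$, which
contradicts the first equation. So $v = (g~T)$ for some type $T$. A type of $F$
contains no term variable, so $d$ does not occur in $v$. The second equation
gives $T = \bot$ and the third gives $T = \Bool$, a contradiction.

{\sbd Remark:} The same problem is solvable with inductive types that admit
strong elimination. If $N:\Prop$ is a primitive type of naturals, and
$\varphi:N \ra \Prop$ is defined by recursion so that $(\varphi~0)$ reduces to
$\bot$ and $(\varphi~1)$ to $\Bool$, then
$\Lambda R.\lambda d.\lambda g.(g~(\varphi~(d~N~0~1)))$ is a solution.

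\section*{Conclusion}

When solutions may have free variables, the four polymorphic calculi of the cube
solve exactly the same matching problems of system $F$, and so do system $U$ and
system $F$ with infinite types. Every result of decidability or undecidability
about a class of these problems therefore holds in all these calculi as soon as
it holds in one. The undecidability theorem of \cite{Dowek} is one such result.
Representing more functions, or even being inconsistent, is thus not enough for
a calculus to solve more problems. Computing types from proofs, as in section 5,
is enough.

We have not determined which non-separated extensions of $F$ are conservative,
and our unknowns are terms, not types. Both steps of the proof use the fact that
the right-hand side is a fixed term of $F$. We leave open whether a unification
problem of $F$ that has a solution in $F_{\omega}$ always has one in $F$.

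\end{document}
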